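\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\Rg}{\mathbb{R}}
\newcommand{\Pg}{\mathbb{P}}
\newcommand{\Eg}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{{\rm({\it\theenumi}\/)}}

\begin{document}

\title{About LEG filtering problems with arbitrary Gaussian observations and nonlocal quadratic criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

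\begin{abstract}
The Linear Exponential Gaussian filtering problem is solved on a finite horizon for arbitrary jointly Gaussian signal and observations. The quadratic cost is bounded and coercive in the filter, but it may be nonlocal in time and indefinite. We find the exact range of the risk parameter in which there is a unique solution with finite risk, and we give the optimal filter and risk. For a continuous signal in independent white noise and a nonnegative integral cost, we show under nondegeneracy and finiteness assumptions that this filter is also the Risk-Sensitive filter if and only if the integrand is a perfect square.
\end{abstract}

\section{Introduction}

In the linear exponential Gaussian (LEG) and risk-sensitive (RS) filtering problems, a filter is judged by the expected exponential of a quadratic cost. The classical theory concerns Markov models; see Whittle \cite{W}, Bensoussan and van Schuppen \cite{BvS}, Speyer \textit{et al.} \cite{SFB} and Elliott \textit{et al.} \cite{EAM}. Kleptsyna, Le Breton and Viot treated general Gaussian signals with a squared error cost, in white noise \cite{KLV1} and in discrete time \cite{KLV3}. In \cite{KLV2} they allowed a general nonnegative $2\times2$ weight matrix. There the RS problem is solved for general Gaussian signals, but the LEG problem only for a scalar Gauss-Markov signal in white noise, under a sufficient condition on two Riccati equations \cite[Proposition 2]{KLV2}. An example shows that the two filters can differ. Here we remove the restrictions on the signal, on the observations and on the local form of the cost, and we obtain a condition which is necessary as well as sufficient.

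We work on a complete probability space and fix $T<\infty$. The signal $X$ is a Gaussian vector in a real separable Hilbert space $\XX$, with mean $m$ and covariance operator $K$. Typically $X$ is a whole trajectory. The observations made up to time $t$ form a set $\OO_t$ of real random variables. We assume only that $\OO_t$ increases with $t$, that $\OO_0$ is empty, and that $X$ and $\OO_T$ are jointly Gaussian. Correlated or fractional noise, absence of noise, sampling and delay are therefore allowed. We denote by $\YY_t$ the completed $\sigma$-field generated by $\OO_t$, and we put $\pi_t(\eta)=\Eg(\eta\mid\YY_t)$.

Let $\UU=L^2([0,T];\Rg^k)$. On any space of functions of time, $P_t$ is the multiplication by $\mathbf 1_{[0,t]}$. A random function $h$ is \textit{adapted} if $P_th$ is $\YY_t$-measurable for every $t$. The class $\HH$ of filters consists of all adapted $\UU$-valued random variables, with no linearity or moment requirement. The cost is
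\begin{equation}\label{q}
q(x,v)=\ip{x}{\Lambda_{11}x}+2\ip{\Lambda_{21}x}{v}+\ip{v}{\Lambda_{22}v},\qquad x\in\XX,\ v\in\UU .
\end{equation}
The operators $\Lambda_{ij}$ are bounded, $\Lambda_{11}$ and $\Lambda_{22}$ are self-adjoint, $\Lambda_{12}=\Lambda_{21}^*$, and $\Lambda_{22}\ge cI$ for some $c>0$. For a real $\mu\neq0$, the \textit{LEG filtering problem} is to find
\begin{equation}\label{LEG}
\bar h=\argmin_{h\in\HH}\ \mu J(h),\qquad J(h)=\Eg\exp\Big\{\frac\mu2\,q(X,h)\Big\}\in(0,\infty].
\end{equation}
When the cost is \textit{local}, \textit{i.e.}, $q(x,v)=\int_0^Tq_s(x_s,v_s)\,ds$, the \textit{RS filtering problem} is to find a continuous $\widehat h\in\HH$ such that, for each $t\in(0,T]$, almost surely,
\begin{equation}\label{RS}
\widehat h_t=\argmin_{g\in\Rg^k}\ \Eg\Big[\mu\exp\Big\{\frac\mu2q_t(X_t,g)+\frac\mu2\int_0^tq_s(X_s,\widehat h_s)\,ds\Big\}\,\Big|\,\YY_t\Big].
\end{equation}

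Two families of operators govern \eqref{LEG}. They are the error covariance $K_t=\Cov(X-\pi_t(X))$ and the self-adjoint operator $\Sigma_t$ defined by
\[
\ip{x}{\Sigma_tx}=\min\{q(x,v):\ P_tv=0\}.
\]
Our main result, Theorem \ref{main}, states that \eqref{LEG} has a unique solution with finite risk if and only if the operators $I-\mu K_t^{1/2}\Sigma_tK_t^{1/2}$, $0\le t\le T$, are uniformly positive. The solution is then affine in the observations and is given by one linear Volterra equation. If $\mu>0$ and the condition fails, every filter has infinite risk, even at the critical value of $\mu$.

Several earlier ideas are present. The conditional law weighted by the cost is the information state of \cite{BvS}, and our condition extends the coupling of past and future in \cite{W}. For finitely many decisions and $\mu>0$, optimality of affine rules was studied by Krainak, Speyer and Marcus \cite{KSM}. Linear filters with $\mu>0$ correspond to deterministic minimum entropy problems \cite{GKW,PI}, and our critical value has the form of Arveson's distance formula \cite{A}. Nonlocal costs are treated in a risk-neutral setting by Abi Jaber and Neuman \cite{AN}. Dolinsky \cite{D} solves a continuous-time Gaussian exponential utility problem with delay, where the exponent is a stochastic integral. We know of no earlier solution of \eqref{LEG} in the present generality.

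The plan is the following. Section \ref{sCM} establishes an identity for the risk of an arbitrary filter. Section \ref{sLEG} solves the LEG problem, first in general and then, by a Riccati-Volterra equation, for local costs and white noise. In the latter setting, and under nondegeneracy assumptions, Section \ref{sRS} determines when the LEG and RS filters agree. Section \ref{sEX} contains two examples.

\section{A Cameron-Martin type identity}\label{sCM}

We first recall the classical effect of a quadratic weight on a Gaussian law. For a random vector $\eta$, the operator $\Cov(\eta,X)$ maps $x$ to $\Eg[\ip{X-m}{x}\eta]$.

\begin{prop}\label{tilt}
Let $\eta$ be a vector in a separable Hilbert space, jointly Gaussian with $X$, and let $\kappa=\Cov(\eta,X)$. For $M$ bounded and self-adjoint and $b\in\XX$, put $\psi=\exp\{\frac12\ip{X}{MX}+\ip bX\}$. Then $\Eg\psi<\infty$ if and only if $B=I-K^{1/2}MK^{1/2}$ is positive and invertible. In this case
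\begin{equation}\label{inv}
(I-MK)^{-1}=I+MK^{1/2}B^{-1}K^{1/2},
\end{equation}
and under $\widetilde\Pg=\psi\,\Pg/\Eg\psi$ the pair $(X,\eta)$ is Gaussian, with
\begin{align}
\widetilde\Eg\eta&=\Eg\eta+\kappa(I-MK)^{-1}(Mm+b)=\Eg\eta+\kappa(M\widetilde\Eg X+b),\label{tmean}\\
\widetilde{\Cov}(\eta)&=\Cov(\eta)+\kappa(I-MK)^{-1}M\kappa^*.\label{tcov}
\end{align}
In particular $\widetilde{\Cov}(X)=K^{1/2}B^{-1}K^{1/2}=(I-KM)^{-1}K$. If $b=0$, then
\begin{equation}\label{laplace}
\Eg\psi=(\det B)^{-1/2}\exp\big\{\tfrac12\ip{m}{(I-MK)^{-1}Mm}\big\}.
\end{equation}
\end{prop}

\paragraph{Proof}
The operator $K^{1/2}MK^{1/2}$ is of trace class. Choose an orthonormal basis $(e_j)$ of the closed range of $K^{1/2}$ made of its eigenvectors, with eigenvalues $\lambda_j$. Then $X=m+\sum\zeta_jK^{1/2}e_j$ with independent standard Gaussian $\zeta_j$. Also $\eta=\eta^\circ+\sum\zeta_jCe_j$, with $\eta^\circ$ independent of $X$ and $\kappa=CK^{1/2}$. Up to a constant,
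\[
\ln\psi=\sum(\tfrac12\lambda_j\zeta_j^2+\beta_j\zeta_j),\qquad \beta_j=\ip{K^{1/2}e_j}{Mm+b},
\]
where $\sum(|\lambda_j|+\beta_j^2)<\infty$. Thus $\Eg\psi<\infty$ exactly when all $\lambda_j<1$. Under $\widetilde\Pg$ the $\zeta_j$ are then independent and Gaussian, with means $\beta_j/(1-\lambda_j)$ and variances $1/(1-\lambda_j)$. They remain independent of $\eta^\circ$, whose law is unchanged. The formulas follow from this and from $BK^{1/2}=K^{1/2}(I-MK)$. \qed

\medskip
Take $M=\mu I$ with $\mu>0$. For any Gaussian vector $\eta$ whose covariance has norm $\beta$, we get
\begin{equation}\label{lower}
\Eg e^{\mu|\eta|^2/2}<\infty\iff\mu\beta<1,\quad\text{and then}\quad \Eg e^{\mu|\eta|^2/2}\ge(1-\mu\beta)^{-1/2}.
\end{equation}

Next we write the cost as a sum of squares in a way that respects time. A factorization $\Lambda_{22}=V^*V$ on $\UU$, with $V$ and $V^{-1}$ causal, need not exist (Larson \cite{L}). The obstruction disappears if the clock and the multiplicity may change, as in the Hida-Cram\'er representation \cite{H}.

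\begin{prop}\label{root}
There are a finite nonatomic measure $\nu$ on $[0,T]$ with full support and a bounded operator $V:\UU\to\WW=L^2([0,T],\nu;\ell^2)$ such that
\begin{equation}\label{V}
V^*V=\Lambda_{22},\qquad (I-P_t)V\UU=V(I-P_t)\UU,\quad 0\le t\le T.
\end{equation}
Given any such pair, put $L=-\Lambda_{22}^{-1}\Lambda_{21}$, $D=VL$ and $V^+=\Lambda_{22}^{-1}V^*$. Then $V$ and $V^+$ preserve adaptedness, and
\begin{equation}\label{square}
q(x,v)=\ip{x}{\Sigma_0x}+\|Dx-Vv\|^2,\qquad \Sigma_t=\Sigma_0+D^*P_tD,
\end{equation}
where $\Sigma_0=\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21}$.
\end{prop}

\paragraph{Proof}
Let $E_t$ be the orthogonal projection onto $\Lambda_{22}^{-1/2}P_t\UU$. The orthogonal complement of this subspace is $\Lambda_{22}^{1/2}(I-P_t)\UU$. Since $\Lambda_{22}^{-1/2}$ is an isomorphism, it preserves intersections and closed unions of subspaces. Hence $(E_t)$ is a strongly continuous resolution of the identity.

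By the spectral theorem, $\UU$ is unitarily equivalent to a finite or countable sum $\bigoplus_jL^2(\nu_j)$, in such a way that $E_t$ becomes $P_t$. The $\nu_j$ are probability measures, and they are nonatomic by continuity. Take $\nu=dt+\sum_j2^{-j}\nu_j$ and multiply the $j$-th coordinate by $(d\nu_j/d\nu)^{1/2}$. This gives an isometry $\Theta:\UU\to\WW$ with $\Theta E_t=P_t\Theta$. The operator $V=\Theta\Lambda_{22}^{1/2}$ satisfies \eqref{V}.

Now let $V$ be any solution of \eqref{V}. Then $P_tV(I-P_t)=0$, so $V$ preserves adaptedness. The closed subspace $V\UU$ is invariant under $P_t$, so the orthogonal projection $VV^+$ onto it commutes with $P_t$. Therefore
\[
V^+(I-P_t)\WW=V^+(I-P_t)V\UU=V^+V(I-P_t)\UU=(I-P_t)\UU,
\]
and $V^+$ preserves adaptedness too. The first equality in \eqref{square} is a completion of the square. Finally $(I-P_t)Dx$ belongs to $V(I-P_t)\UU$, whose elements vanish on $[0,t]$. So the distance from $Dx$ to this subspace is $\|P_tDx\|$, which gives the second equality. \qed

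\medskip
We fix $(\nu,V)$ and put $\xi=DX$. For a $\WW$-valued random variable $u$, let $u_t$ be the limit of its $\nu$-averages over $[(t-1/j)^+,t]$ as $j\to\infty$, or $0$ if there is no limit. By Lebesgue's differentiation theorem, after the time change $t\mapsto\nu([0,t])$, this is a jointly measurable version of $u$. If $u$ is adapted, $u_t$ is $\YY_t$-measurable. For $\nu$-almost every $t$, the vector $\xi_t$ is an almost sure limit of linear images of $X$, so it is jointly Gaussian with $X$ and $\OO_T$. Moreover $\int\Eg|\xi_t|^2\nu(dt)=\Eg\|\xi\|^2<\infty$.

We shall work under the following condition:
\begin{enumerate}
\item[$(C_\mu)$] there is $\varepsilon>0$ such that $I-\mu K_t^{1/2}\Sigma_tK_t^{1/2}\ge\varepsilon I$ for all $0\le t\le T$.
\end{enumerate}
Under $(C_\mu)$ define the deterministic operators
\begin{gather*}
\kappa_t=\Cov\big(\xi_t-\pi_t(\xi_t),X-\pi_t(X)\big),\qquad G_t=\kappa_t(I-\mu\Sigma_tK_t)^{-1},\\
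\Gamma_t=\Cov\big(\xi_t-\pi_t(\xi_t)\big)+\mu G_t\Sigma_t\kappa_t^*.
\end{gather*}
They are measurable in $t$. Indeed $\Sigma_t$ is strongly continuous, and for each square integrable $\eta$ the martingale $\pi_t(\eta)$ is $L^2$-continuous off a countable set. By \eqref{inv} the inverses are uniformly bounded, and $\|\kappa_t\|_{HS}^2\le\|K\|\,\Eg|\xi_t|^2$. Hence
\begin{equation}\label{bounds}
\int_0^T\big(\|G_t\|^2+|\tr\Gamma_t|\big)\,\nu(dt)<\infty .
\end{equation}
For an adapted $\WW$-valued $u$, put
\begin{align}
\rho^u_t&=\exp\Big\{\frac\mu2\ip{X}{\Sigma_0X}+\frac\mu2\int_0^t|\xi_s-u_s|^2\nu(ds)\Big\},\label{rho}\\
Z^u_t&=\pi_t(\xi_t)+\mu G_t\big[\Sigma_t\pi_t(X)-D^*P_tu\big].\label{Zu}
\end{align}
By \eqref{square}, $J(h)=\Eg\rho_T^{Vh}$. The variable $\rho_0=\rho_0^u$ does not depend on $u$, and we write $J_0=\Eg\rho_0$. Since $K_0=K$, condition $(C_\mu)$ and \eqref{laplace} give
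\begin{equation}\label{J0}
J_0=\det(I-\mu K^{1/2}\Sigma_0K^{1/2})^{-1/2}\exp\Big\{\frac\mu2\ip{m}{(I-\mu\Sigma_0K)^{-1}\Sigma_0m}\Big\}.
\end{equation}

\begin{prop}\label{CM}
Assume $(C_\mu)$ and put $a_t=\exp\{-\frac\mu2\int_0^t\tr\Gamma_s\,\nu(ds)\}$. If $u$ is adapted, $\tau\le T$ and $\Eg\rho^u_\tau<\infty$, then
\begin{equation}\label{key}
a_\tau\,\Eg\rho_\tau^u=J_0+\frac\mu2\int_0^\tau a_t\,\Eg\big[\rho_t^u\,|Z_t^u-u_t|^2\big]\,\nu(dt).
\end{equation}
\end{prop}

\paragraph{Proof}
By \eqref{square},
\[
\ln\rho_t^u=\frac\mu2\ip{X}{\Sigma_tX}-\mu\ip{D^*P_tu}{X}+\frac\mu2\|P_tu\|^2 ,
\]
and $P_tu$ is $\YY_t$-measurable. Given $\YY_t$, the pair $(X,\xi_t)$ is Gaussian. Apply Proposition \ref{tilt} to this conditional law, with $M=\mu\Sigma_t$ and $b=-\mu D^*P_tu$. After weighting by $\rho^u_t$, the vector $\xi_t$ has mean $Z_t^u$ and covariance $\Gamma_t$. So, for $\nu$-almost every $t$,
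\begin{equation}\label{bias}
\pi_t\big(\rho_t^u|\xi_t-u_t|^2\big)=\pi_t(\rho_t^u)\,\big(\tr\Gamma_t+|Z_t^u-u_t|^2\big).
\end{equation}
As $\nu$ has no atoms, on every path
\[
a_\tau\rho_\tau^u=\rho_0+\frac\mu2\int_0^\tau a_t\rho_t^u\big(|\xi_t-u_t|^2-\tr\Gamma_t\big)\,\nu(dt).
\]
The process $\rho^u$ is monotone, so $\rho_t^u\le\rho_0+\rho_\tau^u$ for $t\le\tau$. Also $\frac{|\mu|}2\int_0^\tau\rho_t^u|\xi_t-u_t|^2\nu(dt)=|\rho_\tau^u-\rho_0|$ is integrable. Together with \eqref{bounds}, this justifies Fubini's theorem. Taking expectations and using \eqref{bias} gives \eqref{key}. \qed

\begin{rem}
\begin{enumerate}
\item The weight has an intrinsic meaning. For $u=Vh$, the exponent in \eqref{rho} is $\frac\mu2\min\{q(X,v):P_tv=P_th\}$. It measures the cost which can no longer be avoided at time $t$.
\item The proof uses neither an innovation process nor Girsanov's theorem, so nothing is required of the observation noise. The two signs of $\mu$ are handled together, without the analytic continuation used in \cite{KLV2}.
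\end{enumerate}
\end{rem}

\section{Solution of the LEG filtering problem}\label{sLEG}

\subsection{Arbitrary Gaussian observations}

\begin{theo}\label{main}
Let $\mu\ne0$.
\begin{enumerate}
\item Assume $(C_\mu)$. Then the linear Volterra equation
\begin{equation}\label{volt}
\bar u_t+\mu G_tD^*P_t\bar u=\pi_t(\xi_t)+\mu G_t\Sigma_t\pi_t(X)
\end{equation}
has a unique solution in $\WW$, and $\bar h=\Lambda_{22}^{-1}V^*\bar u$ is the unique solution of the LEG problem \eqref{LEG}. It is affine in the observations. With $J_0$ given by \eqref{J0}, the optimal risk is
\begin{equation}\label{risk}
\mu J(\bar h)=\mu J_0\exp\Big\{\frac\mu2\int_0^T\tr\Gamma_t\,\nu(dt)\Big\}.
\end{equation}
\item If $\mu>0$ and $(C_\mu)$ fails, then $J(h)=\infty$ for every $h\in\HH$.
\item If $\mu<0$ and $(C_\mu)$ fails, then \eqref{LEG} does not have a unique solution with finite risk.
\end{enumerate}
\end{theo}

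\paragraph{Proof of (\textit{i})}
Let $f_t$ be the right-hand side of \eqref{volt}. By \eqref{bounds}, $\Eg\|f\|^2<\infty$. Each $\ip{P_tf}{w}$, $w\in\WW$, lies in the closed linear span of $1$ and $\OO_t$. So $f$ is adapted and affine in the observations.

Define $(\TT w)_t=G_tD^*P_tw$. Then $P_t\TT=P_t\TT P_t$ and $|(\TT w)_t|\le g(t)\|P_tw\|$, where $g(t)=\|G_t\|\,\|D\|$ is in $L^2(\nu)$. By induction,
\[
\|P_t\TT^jw\|^2\le\frac1{j!}\Big(\int_0^tg^2\,d\nu\Big)^j\|w\|^2 .
\]
Hence \eqref{volt} has the unique solution $\bar u=\sum_{j\ge0}(-\mu\TT)^jf$, which is adapted and affine. By \eqref{Zu}, equation \eqref{volt} says precisely that $\bar u=Z^{\bar u}$.

We check that $\Eg\rho_T^{\bar u}<\infty$. For $\mu<0$ this follows from $\rho_T^{\bar u}\le\rho_0$. Let $\mu>0$. Under $\widetilde\Pg=\rho_0\Pg/J_0$, the vector $\xi-\bar u$ is Gaussian, with some trace class covariance $R$. By \eqref{lower},
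\[
\Eg\rho_t^{\bar u}=J_0\,\widetilde\Eg\exp\Big\{\frac\mu2\|P_t(\xi-\bar u)\|^2\Big\}
\]
is finite exactly when $\mu\|P_tRP_t\|<1$. This norm is nondecreasing in $t$ and vanishes at $0$. It is continuous because $R$ is compact and $P_t$ is strongly continuous. So the set of such $t$ is either $[0,T]$ or an interval $[0,\tau)$ with $0<\tau\le T$. In the second case \eqref{key} gives $\Eg\rho_t^{\bar u}=J_0/a_t$ for $t<\tau$. Monotone convergence then yields $\Eg\rho_\tau^{\bar u}=J_0/a_\tau<\infty$, a contradiction.

Multiplying \eqref{key} by $\mu$, we obtain for every adapted $u$
\[
\mu\,\Eg\rho_T^u\ge\mu J_0/a_T .
\]
(The expectation can be infinite only if $\mu>0$, and the inequality is then trivial.) Equality holds if and only if $u=Z^u$, \textit{i.e.}, $u=\bar u$. Thus $\bar u$ is the unique minimizer among adapted $\WW$-valued variables.

The projection $VV^+\bar u$ is adapted as well. Since $\xi\in V\UU$, we have $\|\xi-VV^+\bar u\|\le\|\xi-\bar u\|$. The function $y\mapsto\mu e^{\mu y/2}$ is increasing, so $VV^+\bar u$ is also a minimizer and equals $\bar u$. Therefore $\bar h=V^+\bar u$ belongs to $\HH$ and $V\bar h=\bar u$. As $V$ is injective and $J(h)=\Eg\rho_T^{Vh}$, the assertion follows.

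\paragraph{Proof of (\textit{ii})}
Put $B_t=I-\mu K_t^{1/2}\Sigma_0K_t^{1/2}$. Since $K_t\le K$, we have $K_t^{1/2}=K^{1/2}C$ for some contraction $C$ (Douglas \cite{Do}). Thus $B_t=I-C^*C+C^*B_0C$. For either sign of $\mu$ and any $0<\varepsilon_0\le1$, it follows that
\begin{equation}\label{Bt}
B_0\ge\varepsilon_0I\quad\Longrightarrow\quad B_t\ge\varepsilon_0I\ \text{ for all }t.
\end{equation}

Let $\mu>0$ and suppose that $J(h)<\infty$ for some $h\in\HH$. Then $J_0\le J(h)<\infty$, so $B_0\ge\varepsilon_0I$ for some $\varepsilon_0\in(0,1]$ by Proposition \ref{tilt}. Under $\widetilde\Pg$ and given $\YY_t$, the signal is Gaussian with covariance $K_t^{1/2}B_t^{-1}K_t^{1/2}$. Hence $P_t(\xi-Vh)$ is conditionally Gaussian with covariance $F_tB_t^{-1}F_t^*$, where $F_t=P_tDK_t^{1/2}$. Let $\beta_t$ be the norm of this covariance. By \eqref{lower}, $\mu\beta_t<1$ and
\[
J(h)\ge\Eg\rho_t^{Vh}\ge J_0(1-\mu\beta_t)^{-1/2}.
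\]
Since $F_t^*F_t\le\beta_tB_t$, we get for every $t$
\[
I-\mu K_t^{1/2}\Sigma_tK_t^{1/2}=B_t-\mu F_t^*F_t\ge(1-\mu\beta_t)B_t\ge\varepsilon_0\big(J_0/J(h)\big)^2I .
\]
So $(C_\mu)$ holds.

\paragraph{Proof of (\textit{iii})}
For $\mu<0$ we have $\mu\Sigma_t\le\mu\Sigma_0$. By \eqref{Bt}, the failure of $(C_\mu)$ therefore means that $\mu K^{1/2}\Sigma_0K^{1/2}$ has a unit eigenvector $e$ with eigenvalue $\lambda\ge1$. Put
\[
x_0=K^{1/2}e,\qquad \zeta=\frac\mu\lambda\ip{X-m}{\Sigma_0x_0},\qquad c_0=\mu\ip{m}{\Sigma_0x_0}.
\]
Then $\zeta$ is standard Gaussian and $\Eg[\zeta X]=x_0$. Write $X=X^\circ+\zeta x_0$, and $O=O^\circ+c_O\zeta$ for each $O\in\OO_T$, where the family $\omega^\circ=(X^\circ,(O^\circ))$ is independent of $\zeta$. We have
\[
\frac\mu2\ip{X}{\Sigma_0X}=\frac\mu2\ip{X^\circ}{\Sigma_0X^\circ}+c_0\zeta+\frac\lambda2\zeta^2 .
\]

Suppose that $h=\phi(\zeta,\omega^\circ)$ is the unique maximizer of $J$ and that $J(h)<\infty$. Put $h^s=\phi(\zeta-s,\omega^\circ)+sLx_0$. Replacing $\zeta$ by $\zeta-s$ preserves null sets and shifts each observation by a constant, so $h^s\in\HH$. Define
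\[
\Psi(y)=\Eg\exp\Big\{\frac\mu2\ip{X^\circ}{\Sigma_0X^\circ}+\frac\mu2\big\|D(X^\circ+yx_0)-V\phi(y,\omega^\circ)\big\|^2\Big\}>0 .
\]
By \eqref{square} and $D=VL$,
\[
J(h^s)=\int_\Rg\Psi(y)\,w(y+s)\,dy,\qquad w(y)=(2\pi)^{-1/2}e^{(\lambda-1)y^2/2+c_0y}.
\]
The function $w$ is convex, so $J(h^1)+J(h^{-1})\ge2J(h)$. Thus $h^1$ is a maximizer, and $h^1=h$ almost surely. This gives $\Psi(y-1)=\Psi(y)$ for almost every $y$. But $w$ is bounded away from zero on a half-line, so $J(h)=\infty$, a contradiction. \qed

\begin{rem}
\begin{enumerate}
\item Let $\lambda^+(\cdot)$ denote the positive part of the top of the spectrum. Condition $(C_\mu)$ holds exactly for $\mu_-<\mu<\mu_+$, where
\[
\frac1{\mu_+}=\sup_{0\le t\le T}\lambda^+\big(K_t^{1/2}\Sigma_tK_t^{1/2}\big),\qquad
-\frac1{\mu_-}=\lambda^+\big(-K^{1/2}\Sigma_0K^{1/2}\big).
\]
If $q\ge0$, then $\mu_-=-\infty$.
\item Terminal costs in the signal, and linear terms, are included by adding $X_T$, or a constant, to the coordinates of $X$.
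\item Let a linear system have the state $X+\Phi v$, with $\Phi:\UU\to\XX$ bounded, as for Volterra or delay dynamics. A bounded quadratic cost in state and control, coercive in $v$, has the form \eqref{q}. So Theorem \ref{main} also solves the exponential quadratic control problem, among controls adapted to the observations of the uncontrolled system.
\end{enumerate}
\end{rem}

\subsection{Local costs and white noise}\label{swhite}

Now let $X=(X_t)$ be any continuous Gaussian process in $\Rg^n$, with mean $m_t$ and covariance $K(t,s)$, and let $\XX=L^2([0,T];\Rg^n)$. We observe
\[
dY_t=A_tX_t\,dt+dW_t,\qquad Y_0=0,
\]
where $A$ is a continuous matrix function and $W$ is a standard Brownian motion independent of $X$. The $\Lambda_{ij}$ are multiplications by continuous matrix functions, with $\Lambda_{22}(t)$ positive definite. A prime denotes transposition. Put
\[
N=\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21},\qquad Q=\Lambda_{11}-N,\qquad S=A'A-\mu N .
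\]
We can take $\nu=dt$ and $V=\Lambda_{22}^{1/2}$, and then $\Sigma_t=Q+P_tN$. Consider the condition:
\begin{enumerate}
\item[$(C_\mu^*)$] the operator $I-\mu K^{1/2}QK^{1/2}$ is positive and invertible and, with $\widetilde K=(I-\mu KQ)^{-1}K$, the Riccati-Volterra equation
\begin{equation}\label{ric}
\bg(t,s)=\widetilde K(t,s)-\int_0^s\bg(t,r)S_r\bg(s,r)'\,dr,\qquad0\le s\le t\le T,
\end{equation}
has a continuous solution.
\end{enumerate}
The kernel $\widetilde K$ and the function $\widetilde m=(I-\mu KQ)^{-1}m$ are the covariance and the mean of $X$ under $\widetilde\Pg=\rho_0\Pg/J_0$.

\begin{theo}\label{white}
In this setting $(C_\mu^*)$ is equivalent to $(C_\mu)$. When it holds, the solution of \eqref{ric} is unique, and the LEG filter is the continuous process $\bar h_t=L(t)\bar Z_t$, where
\begin{equation}\label{Zbar}
\bar Z_t=\widetilde m_t+\int_0^t\bg(t,s)A_s'\,[dY_s-A_s\bar Z_s\,ds].
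\end{equation}
The optimal risk is $\mu J_0\exp\{\frac\mu2\int_0^T\tr[N(t)\bg(t,t)]\,dt\}$.
\end{theo}

\paragraph{Proof}
We start from the smoothing equations
\begin{equation}\label{smooth}
\begin{aligned}
(I+KP_tA'A)\,\pi_t(X)&=m+\int_0^tK(\cdot,s)A_s'\,dY_s,\\
(I+KP_tA'A)\,K_t&=K .
\end{aligned}
\end{equation}
To check them, note that $I+KP_tA'A$ is invertible and let $p$ solve the first equation. Then
\[
(I+KP_tA'A)(X-p)=X-m-\int_0^tK(\cdot,s)A_s'\,dW_s .
\]
The right-hand side is centered and uncorrelated with $Y_r$ for $r\le t$, and its covariance with $X$ is $K$. This proves \eqref{smooth}.

The first part of $(C_\mu^*)$ is $(C_\mu)$ at $t=0$, and we assume it from now on. By \eqref{smooth},
\begin{equation}\label{fact}
\begin{aligned}
(I+KP_tA'A)(I-\mu K_t\Sigma_t)&=I+K(P_tA'A-\mu\Sigma_t)\\
&=(I-\mu KQ)(I+\widetilde KP_tS).
\end{aligned}
\end{equation}
The operator $I-\mu K_t^{1/2}\Sigma_tK_t^{1/2}$ is norm continuous in $t$ and positive at $t=0$. So $(C_\mu)$ holds if and only if it is invertible for all $t$. By \eqref{fact}, this means that the continuous function $\Delta(t)=\det(I+\widetilde KP_tS)$ has no zero in $[0,T]$.

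Before the first zero of $\Delta$, put $C_t=(I+\widetilde KP_tS)^{-1}\widetilde K$. Since $\widetilde K$ maps $L^2$ into continuous functions, the inverse also exists on continuous functions, and it is norm continuous in $t$ there. Hence the kernel $C_t(r,s)=C_t(s,r)'$ is jointly continuous. The resolvent identity $C_t-C_v=-C_t(P_t-P_v)SC_v$ gives the classical Bellman-Krein relation
\begin{equation}\label{BK}
C_t(r,s)=C_v(r,s)-\int_v^tC_y(r,y)S_yC_y(y,s)\,dy .
\end{equation}
Expanding the Fredholm determinant $\Delta(t)/\Delta(v)=\det(I+C_v(P_t-P_v)S)$, we also get
\begin{equation}\label{det}
\frac{d}{dt}\ln\Delta(t)=\tr\,[S_tC_t(t,t)].
\end{equation}
Taking $v=0$ in \eqref{BK} shows that $\bg(t,s)=C_s(t,s)$ solves \eqref{ric} for $s$ before the first zero of $\Delta$. Continuous solutions are unique, by Gronwall's lemma applied to $\sup_{t\ge s}|\bg_1(t,s)-\bg_2(t,s)|$. Thus $(C_\mu)$ implies $(C_\mu^*)$. Conversely, under $(C_\mu^*)$ the right-hand side of \eqref{det} stays bounded, so $\Delta$ cannot reach zero.

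Assume these conditions and consider the conditional law of $X$ given $\YY_t$, weighted by $\rho_t^{\bar u}$. By Proposition \ref{tilt} and \eqref{fact}, its covariance is $(I-\mu K_t\Sigma_t)^{-1}K_t=C_t$. Therefore $\tr\Gamma_t=\tr[N(t)\bg(t,t)]$, and \eqref{risk} gives the optimal risk. Its mean $z_t=z_t(\cdot)$ satisfies
\[
(I-\mu K_t\Sigma_t)z_t=\pi_t(X)+\mu K_tP_t\Lambda_{12}\bar h .
\]
Put $d\eta_s=A_s'dY_s+\mu\Lambda_{12}(s)\bar h_s\,ds$. Then \eqref{smooth} and \eqref{fact} give
\begin{equation}\label{zt}
(I+\widetilde KP_tS)z_t=\widetilde m+\int_0^t\widetilde K(\cdot,s)\,d\eta_s .
\end{equation}
The integrand is bounded in the Cameron-Martin space of $\widetilde K$, which embeds continuously in the continuous functions. So $z_t(r)$ has a jointly continuous version.

Equation \eqref{zt} can be rewritten as $z_t(r)=\widetilde m_r+\int_0^tC_t(r,s)[d\eta_s-S_s\widetilde m_sds]$. Insert \eqref{BK} with $v=s$ and use the stochastic Fubini theorem. With $\bar Z_s=z_s(s)$, this gives
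\[
z_t(r)=\widetilde m_r+\int_0^tC_s(r,s)\,[d\eta_s-S_s\bar Z_s\,ds].
\]
The equation $\bar u=Z^{\bar u}$ reads $\bar h_s=L(s)\bar Z_s$, so $\Lambda_{12}\bar h=-N\bar Z$. Hence
\begin{equation}\label{ztr}
z_t(r)=\widetilde m_r+\int_0^t\bg(r,s)A_s'\,[dY_s-A_s\bar Z_s\,ds],\qquad r\ge t,
\end{equation}
and $r=t$ gives \eqref{Zbar}. \qed

\begin{rem}
\begin{enumerate}
\item The filter $\bar h$ is continuous, so it is also optimal in the class of continuous filters used in \cite{KLV2}. By uniqueness, it is the filter of \cite[Proposition 2]{KLV2} whenever that proposition applies.
\item Equations \eqref{ric} and \eqref{Zbar} have the same form as those for a squared error cost \cite{KLV1}, with $(\widetilde m,\widetilde K)$ in place of $(m,K)$. The horizon enters only through this pair.
\end{enumerate}
\end{rem}

\section{Discrepancy between LEG and RS filtering problems: a criterion}\label{sRS}

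We keep the setting of Section \ref{swhite} and add the condition:
\begin{enumerate}
\item[$(D)$] the forms $q_t$ are nonnegative and, for $0<t\le T$, the matrices $K(t,t)$, $A_t$ and $\Lambda_{21}(t)$ are injective.
\end{enumerate}
Then $Q\ge0$, so $(C_\mu)$ for the horizon $T$ implies $(C_\mu)$ for all shorter horizons. By Proposition \ref{tilt}, the finiteness of the conditional expectation in \eqref{RS} does not depend on $g$ or $\widehat h$. It is automatic for $\mu<0$.

\begin{theo}\label{equiv}
Let $\mu\neq0$ and assume $(C_\mu)$ and $(D)$. The following are equivalent:
\begin{enumerate}
\item $Q\equiv0$, {\it i.e.}, $q_t(x,g)=|\Lambda_{22}(t)^{1/2}(g-L(t)x)|^2$ for all $t$;
\item for every $\tau\in(0,T)$, the restriction of $\bar h$ to $[0,\tau]$ is the LEG filter for the horizon $\tau$.
\end{enumerate}
If the conditional expectations in \eqref{RS} are finite, they are also equivalent to:
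\begin{enumerate}
\setcounter{enumi}{2}
\item $\bar h$ solves the RS filtering problem \eqref{RS}.
\end{enumerate}
\end{theo}

\paragraph{Proof}
Let $\Pg_t^\circ$ be the conditional law of $X$ given $\YY_t$, weighted by $\exp\{\frac\mu2\int_0^tq_s(X_s,\bar h_s)ds\}$. Let $z_t^\circ$ and $C_t^\circ$ be its mean and covariance. As in \eqref{fact},
\[
C_t^\circ=\big(I+KP_t(A'A-\mu\Lambda_{11})\big)^{-1}K,
\]
and the kernel $C_t^\circ(r,s)$ is jointly continuous. The weight $\rho_t^{\bar u}$ contains the additional factor $\exp\{\frac\mu2\int_t^TX_r'Q(r)X_r\,dr\}$. So the second form of \eqref{tmean} gives
\begin{equation}\label{gap}
\bar Z_t=z_t^\circ(t)+\mu\int_t^TC_t^\circ(t,r)Q(r)z_t(r)\,dr .
\end{equation}

Put $R(t,r)=\Eg[z_t(r)\bar Z_t']$. By \eqref{ztr} it is continuous on $0\le t\le r\le T$. We claim that $C_t^\circ(t,t)$ and $R(t,t)$ are positive definite for $t>0$. Both $C=C_t^\circ$ and $C=C_t$ satisfy an equation $(I+KM)C=K$. If $v'C(t,t)v=0$, then $C(\cdot,t)v=0$ by the Cauchy-Schwarz inequality. Hence $K(\cdot,t)v=0$, and $v=0$ by $(D)$. So $C_t^\circ(t,t)$ and $\bg(t,t)$ are positive definite.

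Solving \eqref{Zbar} by its resolvent, we write $\bar Z_t$ as a deterministic vector plus $\int_0^tH(t,s)\,dY_s$, with $H$ continuous and $H(t,t)=\bg(t,t)A_t'$. For $v\ne0$ we have $H(t,t)'v\ne0$ by $(D)$. Conditioning on $X$ then gives $v'R(t,t)v\ge\int_0^t|H(t,s)'v|^2ds>0$, which proves the claim.

Assume (\textit{i}). Equations \eqref{ric} and \eqref{Zbar} then do not involve $T$, which gives (\textit{ii}). Also $z_t^\circ(t)=\bar Z_t$. By \eqref{laplace}, for a Gaussian vector $\eta$ the function $c\mapsto\mu\,\Eg e^{\mu|\eta-c|^2/2}$, if finite, is minimal exactly at $c=\Eg\eta$. Applying this under $\Pg_t^\circ$ gives (\textit{iii}).

Assume (\textit{iii}). Let $\widehat Z_t$ be the mean of $X_t$ under $\Pg_t^\circ$ weighted by $\exp\{\frac\mu2q_t(X_t,\bar h_t)\}$. Differentiation in $g$ gives $\Lambda_{21}\widehat Z_t+\Lambda_{22}\bar h_t=0$. The vector $\bar Z_t$ satisfies the same equation and $\Lambda_{21}(t)$ is injective, so $\widehat Z_t=\bar Z_t$. Now \eqref{tmean} yields
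\[
\bar Z_t=z_t^\circ(t)+\mu C_t^\circ(t,t)\big(\Lambda_{11}\bar Z_t+\Lambda_{12}\bar h_t\big)=z_t^\circ(t)+\mu C_t^\circ(t,t)Q(t)\bar Z_t .
\]
Compare with \eqref{gap}, multiply by $\bar Z_t'$ and take expectations:
\[
C_t^\circ(t,t)\,Q(t)\,R(t,t)=\int_t^TC_t^\circ(t,r)\,Q(r)\,R(t,r)\,dr .
\]
By the claim, on each interval $[\delta,T]$ with $\delta>0$ we get $|Q(t)|\le c_\delta\int_t^T|Q(r)|\,dr$. Gronwall's lemma and continuity give (\textit{i}).

Assume (\textit{ii}). By Theorem \ref{white} for the horizon $t$, the terminal value of the corresponding filter is $L(t)z_t^\circ(t)$. As $L(t)$ is injective, $\bar Z_t=z_t^\circ(t)$. So \eqref{gap} implies
\[
\int_t^TC_t^\circ(t,r)\,Q(r)\,R(t,r)\,dr=0,\qquad0<t<T.
\]
If $Q\not\equiv0$, let $\tau=\sup\{t:Q(t)\ne0\}>0$ and $I_t=\int_t^\tau Q(r)\,dr$. Since $Q\ge0$, we have $I_t\neq0$ for $t<\tau$, and $\int_t^\tau|Q(r)|\,dr\le n|I_t|$ in operator norm. As $t\uparrow\tau$, the last equation becomes
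\[
C_\tau^\circ(\tau,\tau)\,I_t\,R(\tau,\tau)=o(|I_t|).
\]
This contradicts the invertibility of the two outer factors. \qed

\begin{rem}
\begin{enumerate}
\item In the scalar model of \cite{KLV2}, condition $(D)$ only asks that $A_t\ne0$ and $\Lambda_{12}(t)\neq0$ for $t>0$. Under $(D)$, and when the two criteria are finite, the LEG and RS filters thus coincide if and only if $\det\Lambda_t\equiv0$. The discrepancy found there in one example is the general rule.
\item Some nondegeneracy is needed. If $\Lambda_{21}\equiv0$, both filters vanish whatever $Q$ is.
\end{enumerate}
\end{rem}

\section{Two examples}\label{sEX}

\paragraph{A general signal in white noise}
Take the coefficients of the example in \cite{KLV2}, namely $A=1$, $\Lambda_{11}=2$, $\Lambda_{12}=-1$ and $\Lambda_{22}=1$. Let $X$ now be any nonzero centered continuous scalar Gaussian process, and put $\lambda_1=\|K\|$ and $d(z)=\det(I+zK)$. Here $Q=N=1$ and $S=1-\mu$.

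The condition at $t=0$ is $\mu\lambda_1<1$. The operator $I+(1-\mu)\widetilde K^{1/2}P_t\widetilde K^{1/2}$ is monotone in $t$, so $\Delta$ has no zero exactly when this operator is positive and invertible at $t=T$. That means $1+(1-2\mu)\lambda_1>0$. Hence
\[
\mu_+=\min\Big\{\frac1{\lambda_1},\ \frac{1+\lambda_1}{2\lambda_1}\Big\}.
\]
Since $\Delta(T)=d(1-2\mu)/d(-\mu)$, equation \eqref{det} gives, for $\mu<\mu_+$ and $\mu\ne0,1$,
\[
J(\bar h)=d(-\mu)^{-1/2}\Big(\frac{d(1-2\mu)}{d(-\mu)}\Big)^{\mu/(2-2\mu)}.
\]
For a Brownian signal $d(z)=\cosh(T\sqrt z)$. With $\mu=-1$, the case of \cite{KLV2}, the optimal risk is $-(\cosh T\,\cosh\sqrt3T)^{-1/4}$.

\paragraph{A nonlocal cost and fractional noise}
Let $X$ be a standard Gaussian variable, let $k=1$, and take
\[
q(x,v)=\int_0^Tv_t^2\,dt+\Big(x-\int_0^Tv_t\,dt\Big)^2 .
\]
Put $\sigma_t=(1+T-t)^{-1}$, so that $\dot\sigma=\sigma^2$. Differentiating $\sigma_t(x-\int_0^tv)^2$ shows that \eqref{V} and \eqref{square} hold with
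\[
\nu=dt,\qquad (Vv)_t=v_t+\sigma_t\int_0^tv_s\,ds,\qquad(Dx)_t=\sigma_tx,\qquad\Sigma_t=\sigma_t .
\]
We have $D^*P_tVv=\sigma_t\int_0^tv$, $G_t=\sigma_tK_t/(1-\mu\sigma_tK_t)$ and $\Gamma_t=\sigma_tG_t$. For any Gaussian observations and any nonzero $\mu<\mu_+=\inf_t(\sigma_tK_t)^{-1}$, Theorem \ref{main} gives
\begin{gather*}
\bar h_t=\frac{\sigma_t}{1-\mu\sigma_tK_t}\Big(\pi_t(X)-\int_0^t\bar h_s\,ds\Big),\\
J(\bar h)=(1-\mu\sigma_0)^{-1/2}\exp\Big\{\frac\mu2\int_0^T\frac{\sigma_t^2K_t\,dt}{1-\mu\sigma_tK_t}\Big\}.
\end{gather*}

Suppose that we observe $Y_t=Xt+W_t^H$, where $W^H$ is an independent fractional Brownian motion with Hurst index $H$. The maximum likelihood estimator of the drift has variance $(c_Ht^{2-2H})^{-1}$ for a constant $c_H>0$ \cite{NVV}. So $K_t=(1+c_Ht^{2-2H})^{-1}$ and
\[
\mu_+=\min_{0\le t\le T}\,(1+T-t)(1+c_Ht^{2-2H}).
\]
Let $H<1/2$ and $c_HT^{1-2H}\ge1$. The function to be minimized has slope $-1$ at $0$, and its value at $T$ is at least its value at $0$. The minimum is therefore attained only inside $(0,T)$. This shows that the intermediate times cannot be omitted from $(C_\mu)$.

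\end{document}
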